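\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ol}{\overline}
\allowdisplaybreaks

\title{A Sharp Communication Threshold for Distributed SAGA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Distributed SAGA, each worker takes $\tau$ SAGA steps on its own $m$ samples before contacting the server. De and Goldstein, who proposed the method, noted that beyond some value of $\tau$ the step size has to be reduced. We determine that value. For step sizes between $C/(m\mu)$ and $c/L$ there is a critical period that depends on neither the data nor the step size: (i) below it, the method converges linearly on every smooth strongly convex problem, however heterogeneous, and (ii) above it, the method diverges exponentially on every such problem. With many workers, the critical period is $2$ local epochs when they report together and $\pi/2$ local epochs when they report one at a time. For synchronous least squares with many workers and large local datasets, the same threshold separates $\sqrt\kappa$ from $\kappa$ communication rounds. Changing one weight in the local update removes the threshold.
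\end{abstract}

\section{Introduction}

Many learning problems ask for the minimizer of a finite sum whose terms are spread over several machines. With $p$ workers holding $m$ terms each, and $n=pm$, the problem is
\begin{equation}\label{eq:obj}
\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1p\sum_{s=1}^pF_s,\qquad F_s=\frac1m\sum_{i=1}^m f_i^s .
\end{equation}
On one machine, SAGA \cite{saga} solves \eqref{eq:obj} at a linear rate with one gradient per step. It keeps a table of past gradients, and corrects each new gradient using the matching table entry and the table average.

De and Goldstein \cite{dg} proposed a version of SAGA for slow networks. Each worker owns part of the table and communicates once every $\tau$ steps. They remark that the step size must decrease once $\tau$ passes some limit, and they attribute this to the workers' copies of the table average drifting apart. They give no analysis of the method and no value for the limit.

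We ask \emph{how long the workers can run before they have to communicate}. One might expect a gradual trade-off involving the step size, the curvature and the differences between workers. We find instead a sharp threshold that involves none of them.

\subsection{Background}

Analyses of parallel SAGA mostly assume communication after every gradient \cite{reddi,asaga,adsaga}. Two papers that allow long periods are closest to ours. Calauz\`enes and Le Roux \cite{dsaga} study a synchronous variant with an extra gradient pass in each round. They prove convergence for quadratics with similar Hessians and exactly solved local problems. LoSAC \cite{losac} uses essentially the local update of \cite{dg} in synchronous rounds, and has a sublinear guarantee under bounded gradient moments. Neither paper identifies a critical period.

More is known about other local methods. Write $L$ and $\mu$ for the smoothness and strong convexity constants, and $\kappa=L/\mu$. For arbitrary data and a fixed period, the standard guarantees for drift-corrected methods take steps of order $1/(\tau L)$ and need order $\kappa$ rounds per digit of accuracy \cite{scaffold,gorbunov}. Hessian similarity permits longer steps \cite{similarity}. Order $\sqrt\kappa$ rounds, matching the lower bound of \cite{as}, can be reached by communicating at random times with a separate control variate \cite{proxskip,proxskipvr}, or by solving local proximal problems \cite{5gcs}. These results concern other algorithms, and they do not say where Distributed SAGA fails.

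Our constants come from the classical stability theory of a scalar equation with delay \cite{hayes,levinmay}. That theory is known to limit the product of step size and curvature in delayed gradient descent \cite{pipemare}. Here it limits the number of local epochs.

\subsection{Contributions}

\begin{itemize}
\item First, we find the critical period of Distributed SAGA for synchronous and cyclic asynchronous schedules (Theorem~\ref{thm:main} and Table~\ref{tab}). Both convergence and divergence are proved for every smooth strongly convex problem. To our knowledge, the convergence half is also the first linear rate for this method with order $m$ local steps of size order $1/L$.
\item Second, we show that tuning the step size does not avoid the threshold. For synchronous least squares, the method needs order $\sqrt\kappa$ rounds per digit below two local epochs, and at least order $\kappa$ rounds in the worst case above two (Theorem~\ref{thm:ls}).
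\item Finally, we show that drift of the local averages is not the cause. Freezing them lowers the threshold, and letting them move $p$ times faster removes it.
\end{itemize}

\begin{table}[h]
\centering
\caption{Critical period in local epochs, $\tau/m$, as $p\to\infty$}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Weight in the local average & Workers report together & Workers report one at a time\\ \hline
$1/n$, as in \cite{dg} & $2$ & $\pi/2$\\ \hline
$0$ (frozen average) & $2$ & $\pi/2$\\ \hline
$1/m$ & none & none\\ \hline
\end{tabular}
\end{table}

\section{The Distributed SAGA Algorithm}

\subsection{Algorithm Overview}

Algorithm~\ref{alg} states the method. We call the $\tau$ steps between two communications a \emph{job}. During a job, the worker updates its copy $h$ of the table average with a weight $\alpha$. The choice in \cite{dg} is $\alpha=1/n$, and we allow any $\alpha\in[0,1/m]$.

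\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{parameters} step size $\eta$, period $\tau$, weight $\alpha$
\STATE \textbf{initialize} $g_i^s\gets\nabla f_i^s(x_0)$; the initial report of worker $s$ is $(x_0,\nabla F_s(x_0))$
\STATE \textbf{server:} keep $(x,\ol g)$ equal to the average of the $p$ workers' latest reports
\STATE \textbf{one job on worker $s$:} read $(x,\ol g)$ and set $h\gets\ol g$
\FOR{$\tau$ steps}
\STATE draw $i\in\{1,\dots,m\}$ uniformly and independently; set $r\gets\nabla f_i^s(x)-g_i^s$
\STATE $x\gets x-\eta(r+h)$, then $g_i^s\gets g_i^s+r$ and $h\gets h+\alpha r$
\ENDFOR
\STATE report $(x,\frac1m\sum_i g_i^s)$
\end{algorithmic}
\caption{Distributed SAGA}\label{alg}
\end{algorithm}

The server rule follows the text of \cite[Section 5.2]{dg}, under which $\ol g$ is the average of the reported tables. The listing in that paper transmits changes in $h$ instead, which does not preserve this property.

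\subsection{Synchronous and Asynchronous Schedules}

We split the workers into $b$ equal groups that contact the server in cyclic order. The case $b=1$ is synchronous. The case $b=p$ models equally fast workers and a server that handles one worker at a time.

Job $j=0,1,2,\dots$ is run by all workers of group $j\bmod b$, and it reads $(x_j,\ol g_j)$. Jobs $0,\dots,b-1$ read the initial state. For $j\ge b$, the group reports job $j-b$ and then immediately reads for job $j$. A \emph{round} consists of $b$ consecutive jobs.

\subsection{The Gain of a Job}

Put $\gamma=\eta m$. If $\alpha=0$, adding up the steps of a job gives the exact identity
\[
\text{change in the worker's table mean}\;=\;-\frac\tau m\,\ol g\;-\;\frac{\text{change in }x}{\gamma}.
\]
Suppose, heuristically, that $\gamma$ is so large that the last term can be ignored. Then every worker shifts its table mean by $-(\tau/m)\ol g$, whatever its data. A synchronous round multiplies $\ol g$ by $1-\tau/m$, which is unstable beyond two epochs.

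For general $\alpha$ and $b$, the same reasoning suggests $\ol g_j=\ol g_{j-1}-(Q/b)\,\ol g_{j-b}$. This recursion is stable exactly when $Q<\theta_b$ \cite{levinmay}, where
\begin{equation}\label{eq:Q}
Q:=\frac1m\sum_{k=0}^{\tau-1}(1-\alpha)^k,\qquad \theta_b:=2b\sin\frac{\pi}{4b-2}.
\end{equation}
We have $\theta_1=2$, $\pi/2<\theta_b\le2$, and $\theta_b\to\pi/2$.

This argument is not a proof. The ignored term is the only thing that brings the workers to agreement, and $\ol g=0$ does not imply optimality. The next section shows that the predicted threshold is nevertheless correct.

\section{Convergence Analysis}

We assume that every $f_i^s$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Nothing relates the functions on different workers. Let $x^\star$ minimize $f$, and let $|\cdot|$ be the Euclidean norm. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
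For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, with the following property. Let $\delta\le\tau/m\le1/\delta$, $0\le\alpha\le1/m$, and
\begin{equation}\label{eq:window}
\frac{C}{m\mu}\le\eta\le\frac cL .
\end{equation}
\begin{enumerate}
\item[(a)] If $Q\le\theta_b-\delta$, then for every problem, every $x_0$ and every $j$,
\[
\E\big[|x_j-x^\star|^2+\gamma^2|\ol g_j|^2\big]\le C(\gamma L)^2\exp\Big(-\frac{c\,j}{b\,\gamma L}\Big)|x_0-x^\star|^2 .
\]
\item[(b)] If $Q\ge\theta_b+\delta$, then for every problem and every $x_0\ne x^\star$,
\[
\limsup_{j\to\infty}\,e^{-cj/b}\,\E|\ol g_j|^2=\infty .
\]
\end{enumerate}
\end{theorem}

In case (b) the workers' iterates also blow up, because $|\ol g_j|$ is at most $L$ times the largest distance from $x^\star$ to an earlier local iterate.

For $\alpha=1/n$ we have $Q=p(1-(1-1/n)^\tau)$. With one or two workers, $Q$ never reaches $\theta_b=2$. For $p\ge3$ the critical period is
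\begin{equation}\label{eq:taustar}
\tau^\star=\frac{\log(1-\theta_b/p)}{\log(1-1/n)}=\theta_b\,m\,\big(1+O(1/p)\big).
\end{equation}

\subsubsection*{Remark on the Range of Step Sizes}

The interval \eqref{eq:window} is nonempty when $m$ is a large enough multiple of $\kappa$. Below $\tau^\star$, the step $c/L$ then works for all data. Above $\tau^\star$, part (b) applied to $f_i^s(x)=L|x|^2/2$ rules out every step in $[C/(mL),c/L]$. Crossing the threshold thus forces a safe step to shrink by a factor of order $m$.

\section{Communication Complexity for Least Squares}

The steps in \eqref{eq:window} are long, and Theorem~\ref{thm:main}(a) gives at best order $\kappa$ rounds per digit. So one could suspect that the threshold is irrelevant once the step is tuned. The next result shows that it still matters.

\begin{theorem}\label{thm:ls}
For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, with the following property. Let $b=1$, $\alpha=1/n$, $p\ge C$ and $m\ge C\kappa^3$.
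\begin{enumerate}
\item[(a)] If $\delta\le\tau/m\le2-\delta$ and all $f_i^s$ are quadratic, then $\eta=1/(m\sqrt{\mu L})$ gives
\[
\E|x_j-x^\star|^2\le C\kappa^{5/2}e^{-cj/\sqrt\kappa}\,|x_0-x^\star|^2 .
\]
\item[(b)] If $2+\delta\le\tau/m\le1/\delta$, there are a quadratic problem in $\mathbb R^2$ and a starting point such that, for every $\eta\le c/L$, the method either diverges as in Theorem~\ref{thm:main}(b) or needs at least $c\kappa$ rounds to halve $|x_j-x^\star|$.
\end{enumerate}
\end{theorem}

The Hessians in part (a) need not commute or resemble each other. Below the threshold, Distributed SAGA therefore has the same dependence on $\kappa$ in its rate as the accelerated local methods \cite{proxskip,proxskipvr,5gcs}.

\section{Variants and Reported Experiments}

\subsection{Other Weights for the Local Average}

With $\alpha=0$, the copies of the average cannot drift during a job. Yet $Q=\tau/m$, so the critical period is $\theta_bm$, which is smaller than \eqref{eq:taustar}. Since $Q$ decreases in $\alpha$, drift delays the instability.

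De and Goldstein point out that the local update should be divided by the global sample count rather than the local one. For stability, the local count is the better choice. With $\alpha=1/m$ we get $Q=1-(1-1/m)^\tau<1<\theta_b-\frac12$. Theorem~\ref{thm:main}(a) then applies to any fixed number of local epochs and any $b$, with constants that depend on that number. The server rule and the cost are unchanged. The method of \cite{dsaga} also gives the local table this weight, together with its extra gradient pass.

\subsection{Comparison with Reported Experiments}

The experiments in \cite{dg} use $\tau\in\{10,100,1000,10000\}$ and report a marked slowdown only at the last value. The synthetic problems there have $m=5000$. For $p=b=192$, formula \eqref{eq:taustar} gives $\tau^\star\approx7900$. This agreement is only suggestive. We have not rerun the experiments, and we do not claim that they meet our hypotheses.

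\section{Conclusion}

Distributed SAGA fails at long periods because the workers jointly overcorrect the same table average. The size of the correction is set by the number of local epochs, which makes the threshold universal. We have not optimized the constants or treated the boundary $Q=\theta_b$. Unequal worker speeds remain open, as does Theorem~\ref{thm:ls}(a) for non-quadratic losses.

\section{Proofs of Technical Results}\label{sec:proofs}

Translate so that $x^\star=0$, and subtract from each $f_i^s$ its affine approximation at $0$. Since $\nabla f(0)=0$, this changes neither $r$, $h$, $\ol g$ nor the iterates. So we assume $f_i^s(0)=0$ and $\nabla f_i^s(0)=0$. All constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\delta$.

\subsection{Lemmas}

Here and in Section~\ref{sec:pf1} we assume the hypotheses of Theorem~\ref{thm:main} and put
\[
\eps=\eta L+\frac1{\gamma\mu},\qquad \chi=(1-\alpha)^{\tau-1}.
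\]
By \eqref{eq:window}, we may take $\eps$ smaller than any given constant. Then $1/m\le\eps$, $1/(\gamma L)\le\eps$, $4^{-1/\delta}\le\chi\le1$ and $\delta4^{-1/\delta}\le Q\le1/\delta$.

Fix a worker and drop the index $s$. Write its table as $g_i=\nabla f_i(\tilde x_i)$, and define
\[
\Phi=\gamma F,\qquad u=\eta\sum_i g_i,\qquad y=\nabla\Phi^*(u),
\]
where $\Phi^*$ is the convex conjugate. Thus $y$ is the point at which $\nabla F$ equals the table mean. The map $\nabla\Phi^*$ is $\eps$-Lipschitz. Since $\Phi^*(u)=\ip uy-\Phi(y)$ is the Bregman divergence of $\Phi$ between $0$ and $y$,
\begin{equation}\label{eq:conj}
|y|^2\le2\eps\,\Phi^*(u),\qquad |u|^2\le2\gamma L\,\Phi^*(u),\qquad \Phi^*(u)\le\ip uy .
\end{equation}
The nonnegative function $G(z)=\eta\sum_i[f_i(z)-f_i(\tilde x_i)-\ip{g_i}{z-\tilde x_i}]$ is minimized at $y$. Its minimum $D=G(y)$ measures the spread of the table.

The first lemma reduces a job to a linear rule plus a small error. Its variance bound and table recursion are standard for SAGA \cite{saga,hofmann}.

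\begin{lemma}\label{lem:job}
Condition on the start of a job that reads $(x,\ol g)$. Put $v=\gamma\ol g$, $\rho=y-x$ and $N=D+|\rho|^2+|v|^2$. The job ends at a point $y+e$, changes $u$ by
\[
w=-Qv-\chi\rho+\xi,
\]
and leaves a table with spread $D^+$, where
\[
\E(|e|^2+|\xi|^2)\lesssim\eps N,\qquad \E D^+\le e^{-\delta/2}D+C(|\rho|^2+|v|^2).
\]
\end{lemma}

\begin{proof}
Keep $y$ fixed. After $k$ steps, let $x^k$ be the iterate, $e_k=x^k-y$, $w_k$ the change in $u$, and $G_k$ the value of $G(y)$ for the current table. The scaled local average is $\gamma h=v+\alpha mw_k=:v^k$, and
\[
e_{k+1}=e_k-\eta r_k-v^k/m,\qquad w_{k+1}=w_k+\eta r_k .
\]
Eliminating $r_k$ gives $w_{k+1}=(1-\alpha)w_k-v/m-(e_{k+1}-e_k)$. Hence, for $k\ge1$,
\begin{equation}\label{eq:wk}
w_k=-\frac vm\sum_{l<k}(1-\alpha)^l+(1-\alpha)^{k-1}e_0-e_k+\alpha\sum_{l=1}^{k-1}(1-\alpha)^{k-1-l}e_l .
\end{equation}
The weights in the last sum are at most $1/m$ each and add up to at most $1$.

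Let $M_k=\eta\ip{\nabla F(x^k)-\nabla F(y)}{e_k}\ge\eta\mu|e_k|^2$, and let $\E_k$ average over the next index. Then
\[
\E_k[\eta r_k]=\eta(\nabla F(x^k)-\nabla F(y))-w_k/m,\qquad
\E_k|\eta r_k|^2\le2\eta L\,M_k+4\eta L\,G_k/m .
\]
The second bound follows by inserting $\nabla f_i(y)$ into $r_k$ and using cocoercivity. Young's inequality gives
\[
\frac2m|\ip{v^k-w_k}{e_k}|\le\frac{M_k}2+\frac{2|v^k-w_k|^2}{\gamma\mu m}.
\]
Expanding $|e_{k+1}|^2$ and using $\eta L\le1/8$, we obtain
\begin{equation}\label{eq:erec}
\E_k|e_{k+1}|^2\le|e_k|^2-M_k+\frac{C\eps}m\big(G_k+|v|^2+|w_k|^2\big).
\end{equation}
One uniformly chosen table entry is replaced, so
\begin{equation}\label{eq:Grec}
\E_kG_{k+1}=\Big(1-\frac1m\Big)G_k+\eta\big[F(y)-F(x^k)+\ip{\nabla F(x^k)}{e_k}\big]\le\Big(1-\frac1m\Big)G_k+M_k .
\end{equation}

Let $S=|v|^2+\max_{k\le\tau}\E(|e_k|^2+G_k)$. By \eqref{eq:wk}, $\E|w_k|^2\lesssim S$. Adding \eqref{eq:erec} and \eqref{eq:Grec} and summing gives $S\le N+C\eps S$, so $S\le2N$. Now \eqref{eq:erec} yields
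\[
\sum_{k<\tau}\E M_k\le|\rho|^2+C\eps N,\qquad
\E|e_\tau|^2\le e^{-\delta\gamma\mu}|\rho|^2+C\eps N\lesssim\eps N .
\]
The first bound implies $\frac1m\sum_{k<\tau}\E|e_k|^2\lesssim\eps N$. Take $e=e_\tau$, and let $\xi$ be the last two terms of \eqref{eq:wk} at $k=\tau$. This proves the first estimate. For the second, \eqref{eq:Grec} gives $\E D^+\le\E G_\tau\le e^{-\delta}D+|\rho|^2+C\eps N$.
\end{proof}

The second lemma is the criterion of \cite{hayes,levinmay}, with margins that are uniform in $b$.

\begin{lemma}\label{lem:roots}
Let $\Pi(z)=b(1-z)+Qz^b$.
\begin{enumerate}
\item[(a)] If $Q\le\theta_b-\delta$, then $|\Pi(z)|\ge c$ for $|z|\le e^{c/b}$.
\item[(b)] If $Q\ge\theta_b+\delta$, there are a root $z_0$ and a radius $R$ such that $|z_0|e^{c/b}\le R\le e^{-c/b}$ and $|\Pi(z)|\ge c$ for $|z|=R$.
\end{enumerate}
On these sets $b(1-z)/\Pi(z)=1-Qz^b/\Pi(z)$ is also bounded.
\end{lemma}

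\begin{proof}
A point $z=e^{i\omega}$ with $0<\omega\le\pi$ is a root exactly when $(b-\frac12)\omega\in\frac\pi2+2\pi\mathbb Z$ and $Q=2b\sin(\omega/2)$. The least such $Q$ is $\theta_b$. Every root on the unit circle is simple and satisfies
\[
\frac{d\log z}{d\log Q}=\Big(\frac z{z-1}-b\Big)^{-1}.
\]
The real part is negative, because $\operatorname{Re}\frac z{z-1}=\frac12$. So roots cross the circle only inwards as $Q$ grows. For small $Q$, the only root near the closed disk is $1+Q/b+o(Q)$. Hence the closed disk has no root if $Q<\theta_b$, and the open disk has a root if $Q>\theta_b$.

The same argument applies to $t+Qe^{-t}$, whose roots satisfy $dt/d\log Q=t/(1+t)$. It has no root with $\operatorname{Re}t\ge0$ if $Q<\pi/2$, and has a root with $\operatorname{Re}t>0$ if $Q>\pi/2$.

Suppose no uniform $c$ exists. Take a sequence of counterexamples along which $Q$ converges, and $b$ is constant or tends to infinity. In the second case put $z=e^{-t/b}$ with $|\operatorname{Im}t|\le\pi b$. Then $\Pi\to t+Qe^{-t}$ locally uniformly. On $\operatorname{Re}t\ge-1$ we have $b|1-z|\gtrsim\min(|t|,b)$, so for large $b$ we get $|\Pi|\ge1$ there outside a fixed compact set.

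In both cases, therefore, it suffices to examine the limit function on a compact set. In (a) it has no zero in the closed disk or half-plane, so it is bounded away from zero on a slightly larger one. In (b) it has an interior zero, and we can choose a zero-free circle or vertical line strictly between that zero and the boundary. Uniform convergence and Hurwitz's theorem give a fixed $c$ that works along the sequence, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

From now on a subscript denotes a job. The vectors $u_j,y_j,\rho_j,w_j,e_j,\xi_j$ have one entry for each worker in the group, while $x_j$ and $v_j=\gamma\ol g_j$ are common to the group. A bar denotes the group average. The norm $\|\cdot\|$ and the inner product include both the group average and the expectation. Let $D_j$, $N_j$ and $P_j$ be the expected group averages of $D$, $N$ and $\Phi^*(u)$ at the start of job $j$.

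For $0\le j<b$ we have $y_j=x_j=x_0$, $D_j=0$ and $v_j=v_0$. For $j<0$, set $y_j=x_j=x_0$ and set all the other quantities to zero. The server rule and Lemma~\ref{lem:job} give, for all $j$,
\begin{gather}
w_j=-Qv_j-\chi\rho_j+\xi_j,\qquad v_j=v_{j-1}+\ol w_{j-b}/b+v_0\mathbf 1_{j=0},\label{eq:wv}\\
x_j=\frac1b\sum_{i=j-2b+1}^{j-b}(\ol y_i+\ol e_i),\qquad \|y_{j+b}-y_j\|\le\eps\|w_j\|,\label{eq:xy}\\
\|e_j\|^2+\|\xi_j\|^2\lesssim\eps N_j,\qquad \|w_j\|^2\lesssim N_j,\qquad D_{j+b}\le e^{-\delta/2}D_j+C(\|\rho_j\|^2+\|v_j\|^2).\label{eq:err}
\end{gather}
For a sequence $q$, write $q(z)=\sum_{j\ge0}q_jz^j$. Then \eqref{eq:wv} becomes
\begin{equation}\label{eq:gen}
\Pi(z)\,v(z)=b\,v_0+z^b\,(\ol\xi-\chi\ol\rho)(z).
\end{equation}
For a horizon $J\ge b-1$ and a weight $\sigma>0$, define
\[
[q]^2=\sum_{j=0}^J\sigma^j\|q_j\|^2,\qquad \cN=\sum_{j=0}^J\sigma^jN_j .
\]
No constant below depends on $J$.

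\begin{proof}[Proof of part (a)]
Take $\sigma=\exp(c_0/(b\gamma L))$, where $c_0$ is a small constant chosen last. Put $I=b(\gamma L)^2|x_0|^2$, so that $b|v_0|^2\le I$ and $\sum_{j<b}P_j\le I$.

Call a sequence that vanishes for $j<0$ \emph{negligible} if $[q]^2\lesssim\eps\cN+I$. This property is preserved by sums of boundedly many terms, by delays of at most $3b$, and by averages of such delays. Write $\Delta q_j=q_j-q_{j-b}$, which compares consecutive jobs of the same workers. Define
\[
Y_j=\frac1b\sum_{i=j}^{j+b-1}\ol y_i,\qquad\text{and, for }j\ge0,\qquad V_j=v_{j+b-1}=\frac1b\sum_{i=j}^{j+b-1}\ol u_i .
\]
Then $b(Y_{j+1}-Y_j)=\ol y_{j+b}-\ol y_j$ and $b(V_{j+1}-V_j)=\ol w_j$.

\emph{Step 1: consecutive jobs of a worker make nearly the same change.}
By \eqref{eq:xy},
\begin{equation}\label{eq:xY}
\|x_j-Y_j\|\le\frac1b\sum_{i=j-2b}^{j-1}\big(\eps\|w_i\|+\|e_i\|\big).
\end{equation}
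So \eqref{eq:xy} and \eqref{eq:err} show that $e$, $\xi$, $x-Y$, $\Delta y$, $\Delta x$ and $\Delta\rho$ are negligible. The same holds for $(Y_j-Y_{j-l})_j$ when $0\le l\le b$. Multiplying \eqref{eq:gen} by $1-z^b$ gives
\[
(\Delta v)(z)=\frac{b(1-z)}{\Pi(z)}\,(1+z+\dots+z^{b-1})\,v_0+\frac{z^b}{\Pi(z)}\,(\Delta\ol\xi-\chi\Delta\ol\rho)(z).
\]
By Lemma~\ref{lem:roots}(a), both fractions are analytic and bounded on $|z|\le\sqrt\sigma$. Truncating the inputs at $J$ does not affect the coefficients up to $J$. Parseval's identity therefore shows that $\Delta v$ is negligible. By \eqref{eq:wv}, so is $\Delta w$.

\emph{Step 2: the changes $w$ control $\cN$.}
The sequence
\[
\frac1b\sum_{i=j-b+1}^j\ol\rho_i=\frac1b\sum_{i=j-b+1}^j\big[(Y_{j-b+1}-Y_i)+(Y_i-x_i)\big]
\]
is negligible. For $i$ in this range,
\[
\|v_j-v_i\|\le\frac1b\sum_{l=j-2b+1}^{j-b}\|w_l\|+|v_0|\mathbf 1_{j<b}.
\]
Average the first equation of \eqref{eq:wv} over these jobs and their workers. Since $Q\gtrsim1$, we get $[v]^2\lesssim[w]^2+\eps\cN+I$. Since $\chi\gtrsim1$, that equation gives the same bound for $[\rho]^2$. By \eqref{eq:err}, $\sum_{j\le J}\sigma^jD_j\lesssim[\rho]^2+[v]^2$. Absorbing $\eps\cN$, we find
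\begin{equation}\label{eq:Nw}
\cN\lesssim[w]^2+I .
\end{equation}

\emph{Step 3: descent of a Lagrangian.}
Let $\widehat P_j=\sum_{i=j}^{j+b-1}P_i$ and $\Lambda_j=\widehat P_j-b\ip{Y_j}{V_j}$. Smoothness of $\Phi^*$ gives $P_{j+b}-P_j\le\ip{y_j}{w_j}+\eps\|w_j\|^2$. Hence
\[
\Lambda_{j+1}-\Lambda_j\le\ip{\rho_j}{w_j}+\ip{x_j-Y_j}{\ol w_j}+\eps\|w_j\|^2+\eps\|w_j\|\,\|V_{j+1}\| .
\]
Both $V_j$ and $V_{j+1}$ differ from $v_j$ by at most $\frac1b\sum_{l=j-b+1}^j\|w_l\|$ in norm, so their weighted sums of squares are $\lesssim\cN$. For the main term, \eqref{eq:wv} gives
\[
\chi\ip{\rho_j}{w_j}=-\|w_j\|^2+\ip{\xi_j}{w_j}-Q\ip{v_j}{\Delta\ol w_j}-Q\ip{v_j}{\ol w_{j-b}} .
\]
The last inner product vanishes at $j=0$. For $j\ge1$ it equals $b\ip{v_j}{v_j-v_{j-1}}\ge\frac b2(\|v_j\|^2-\|v_{j-1}\|^2)$. As $b(\sigma-1)\lesssim\eps$, its weighted sum is at least $-C(I+\eps\cN)$.

Each remaining inner product has a negligible factor, so its weighted sum is $O(\sqrt{(\eps\cN+I)\cN})$. Together with \eqref{eq:Nw}, this gives a constant $c_1>0$, independent of $c_0$, such that
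\begin{equation}\label{eq:descent}
\sigma^J\Lambda_{J+1}-\Lambda_0-(1-\sigma^{-1})\sum_{j=1}^J\sigma^j\Lambda_j
=\sum_{j=0}^J\sigma^j(\Lambda_{j+1}-\Lambda_j)\le-c_1\cN+CI .
\end{equation}

\emph{Step 4: the rate.}
By \eqref{eq:conj}, $b\|Y_j\|^2\le2\eps\widehat P_j$, and therefore
\begin{equation}\label{eq:cross}
b|\ip{Y_j}{V_j}|\le\tfrac12\widehat P_j+\eps b\|V_j\|^2 .
\end{equation}
In particular $\Lambda_0\lesssim I$. Also $\widehat P_j\le\sum_{i=j}^{j+b-1}\ip{u_i}{y_i-Y_j}+b\ip{V_j}{Y_j}$. Using \eqref{eq:conj}, \eqref{eq:cross} and Cauchy--Schwarz,
\[
\widehat P_j\lesssim\gamma L\sum_{i=j}^{j+b-1}\|y_i-Y_j\|^2+b\|V_j\|^2 .
\]
Write $y_i-Y_j=(y_i-y_{i-b})+\rho_{i-b}+(x_{i-b}-Y_{i-b})+(Y_{i-b}-Y_j)$, where the first term has norm at most $\eps\|w_{i-b}\|$. Step 1 now gives $\sum_{j\le J}\sigma^j|\Lambda_j|\lesssim b\gamma L(\cN+I)$. So the third term on the left of \eqref{eq:descent} is $O(c_0(\cN+I))$.

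For the terminal term, compare $V_{J+1}$ and $v_{J+1}$ with each of $v_{J-b+1},\dots,v_J$, and use \eqref{eq:xY}. This yields
\begin{equation}\label{eq:point}
b\big(\|V_{J+1}\|^2+\|v_{J+1}\|^2+\|x_{J+1}-Y_{J+1}\|^2\big)\lesssim\sum_{i=J-2b}^JN_i\lesssim\sigma^{-J}\cN .
\end{equation}
Combining \eqref{eq:descent}--\eqref{eq:point},
\[
\tfrac12\sigma^J\widehat P_{J+1}+c_1\cN\le C(c_0+\eps)\cN+CI .
\]
For small $c_0$ and $\eps$ we conclude that $\sigma^J\widehat P_{J+1}+\cN\lesssim I$. By \eqref{eq:point} and $b\|Y_{J+1}\|^2\le2\eps\widehat P_{J+1}$,
\[
\|x_{J+1}\|^2+\|v_{J+1}\|^2\lesssim\sigma^{-J}I/b .
\]
This is the claim for $j\ge b$. For $j<b$ it is immediate.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $z_0$ and $R$ from Lemma~\ref{lem:roots}(b), and let $\sigma=R^2$. Delays now do not increase $[\,\cdot\,]$, and a delay of $b$ multiplies it by at most $e^{-c}$. By \eqref{eq:xy},
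\[
[y-x_0]\le e^{-c}\big([y-x_0]+\eps[w]\big),\qquad [x-x_0]\le[y-x_0]+[e].
\]
So $[\rho]^2\lesssim\eps\cN$. Then \eqref{eq:err} gives $\cN\lesssim[v]^2$, and hence, for every $J$,
\begin{equation}\label{eq:forcing}
[\ol\xi-\chi\ol\rho]^2\lesssim\eps[v]^2 .
\end{equation}

Suppose that $[v]<\infty$ for $J=\infty$. Then \eqref{eq:gen} holds for $|z|<R$, and in $L^2$ on $|z|=R$. On that circle $|b/\Pi(z)|\lesssim1/|1-z|$, and the mean of $1/|1-z|^2$ is $1/(1-R^2)\lesssim b$. Parseval's identity and \eqref{eq:forcing} give $[v]^2\lesssim b|v_0|^2+\eps[v]^2$, so $[v]^2\lesssim b|v_0|^2$.

Now evaluate \eqref{eq:gen} at the root $z_0$. By Cauchy--Schwarz,
\[
b|v_0|\le\|(\ol\xi-\chi\ol\rho)(z_0)\|\le\frac{[\ol\xi-\chi\ol\rho]}{\sqrt{1-|z_0/R|^2}}\lesssim\sqrt\eps\,b|v_0| .
\]
This is impossible for small $\eps$, because $v_0=\gamma\nabla f(x_0)\ne0$. Hence $\sum_je^{-2cj/b}\|v_j\|^2=\infty$, which implies the claim.
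\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}

\begin{proof}[Proof of part (a)]
Put $T=\tau/m$ and $\beta=1/p$, which we may take as small as needed. The matrices $A_s=\gamma\nabla^2F_s$ have spectra in $[\kappa^{-1/2},\kappa^{1/2}]$. A scalar function of $a$ acts on worker $s$ by substituting $a=A_s$. A bar is the average over workers, and inner products include this average. In particular, $v=\ol u$ at the start of a round.

\emph{Step 1: the round map.}
Write $\eta r_k=(Ax^k-u^k)/m+\zeta_k$, where $u^k$ is the value of $u$ after $k$ local steps. The $\zeta_k$ are martingale differences, and we omit them until Step 4. Let $\partial$ be $m$ times the forward difference in $k$. The change $w_k=u^k-u$ satisfies
\[
\partial w_k=Ax^k-u^k,\qquad \partial(x^k+u^k)=-v-\beta w_k .
\]
Hence $\partial^2w+(1+A)\partial w+\beta Aw=-Av$. Let $\nu_-<\nu_+$ be the roots of $\nu^2-(1+a)\nu+\beta a$, and set
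\[
\varphi_k=\frac{(1-\nu_-/m)^k-(1-\nu_+/m)^k}{\nu_+-\nu_-},\qquad \psi_k=\frac1m\sum_{l<k}\varphi_l .
\]
Then $w_k=\varphi_k(Ax-u)-A\psi_kv$. With $\varphi=\varphi_\tau$ and $\psi=\psi_\tau$, define
\[
\ell=\frac\psi\varphi,\qquad W=\frac1{a\varphi},\qquad H=\frac{1+\ell}T,\qquad \Gamma=a\Big(\ell\psi-\frac1m\sum_{k<\tau}\psi_k\Big).
\]
We have $\frac1m\sum_{k<\tau}w_k=\ell w_\tau+\Gamma v$. In the variable $z=x+v+\beta\,\ol{\ell u}$, one round is therefore the linear map $M:(z,u)\mapsto(z^+,u^+)$ given by
\begin{equation}\label{eq:M}
z^+=z-Bv,\qquad W(u^+-u)+A^{-1}u=z-(1+\ell)v-\beta\,\ol{\ell u},
\end{equation}
where $B=T+\beta\ol\Gamma$ is a symmetric matrix.

\emph{Step 2: the coefficients.}
We claim that, uniformly for $0<a\le m/2$,
\begin{gather}
W\asymp1+1/a,\qquad |\Gamma|\lesssim1,\qquad 1+c\le H\lesssim1,\qquad \ell=\ell_\infty+O\Big(\frac1{1+a}\Big),\label{eq:coef}\\
\frac{a\varphi(2-T)+2a\psi}{4-2\varphi}\le1-c,\label{eq:flip}
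\end{gather}
where $\ell_\infty$ is bounded and independent of $a$.

Evaluating the quadratic at $0$ and $\beta$ shows that $0<\nu_-<\beta$ and $(\beta-\nu_-)(\nu_+-\beta)=\beta(1-\beta)$. Also $\nu_+=1+a-\nu_-$. So for $k\le\tau$ we have two expansions:
\[
(1+a)\varphi_k=1-\Big(1-\frac{1+a}m\Big)^k+O(\beta)
=\Big(1-\frac\beta m\Big)^k-\Big(1-\frac{\nu_+}m\Big)^k+O\Big(\frac1{1+a}\Big).
\]
Let $\varphi^\circ=\frac1m\sum_{k<\tau}(1-\frac{1+a}m)^k$. Then $\varphi^\circ\le\min(T,15/16)$ and $1-e^{-\delta}\le(1+a)\varphi^\circ\le1$. The first expansion gives
\[
(1+a)\varphi=(1+a)\varphi^\circ+O(\beta),\qquad (1+a)\psi=T-\varphi^\circ+O(\beta).
\]
These imply the bounds on $W$ and $\Gamma$. They also give $T-15/16-O(\beta)\le\ell\lesssim1$, which bounds $H$. The numerator in \eqref{eq:flip} is at most $2+T-2\varphi+O(\beta)$, so \eqref{eq:flip} follows from $T\le2-\delta$. The second expansion gives the estimate on $\ell$, with $\ell_\infty=Q(1-\beta/m)^{-\tau}$.

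\emph{Step 3: a resolvent bound.}
Give the state space the squared norm $|z|^2+\ip u{Wu}$. We complexify, with inner products conjugate-linear in the first slot. Let $\lambda=e^{i\omega}$ and $t=\lambda-1$, and suppose $(\lambda-M)(z,u)=(z',u')$. By \eqref{eq:M},
\begin{equation}\label{eq:res}
tz=-Bv+z',\qquad (tW+A^{-1})u=z-(1+\ell)v-\beta\,\ol{\ell u}+Wu'.
\end{equation}
Let $X$ and $X'$ be the norms of $(z,u)$ and $(z',u')$, and put
\[
\cD=\ip u{A^{-1}u}+|t|^2\ip u{Wu}.
\]
If a function $q(a)$ is a bounded constant plus $O(1/(1+a))$, then
\begin{equation}\label{eq:avg}
|\ol{qu}|\lesssim|v|+\sqrt{\cD},
\end{equation}
because $\ol u=v$ and $(1+a)^{-2}\le1/a$.

The second equation of \eqref{eq:res} gives $\ip z{W^{-1}z}\lesssim\cD+|v|^2+X'^2$. Pairing the first with $v$, and using $\ip vz=\ip uz$, gives
\[
|v|^2\lesssim\ip v{Bv}\le\sqrt{\cD\,\ip z{W^{-1}z}}+|v|X'.
\]
Combining these bounds, and using the spectral range of $A$, we get
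\begin{equation}\label{eq:state}
|v|^2\lesssim\cD+X'^2,\qquad X^2\lesssim\sqrt\kappa\,(\cD+X'^2).
\end{equation}
We now show that $\cD\lesssim XX'+X'^2$, in two cases.

\emph{Near $\lambda=-1$.} Eliminating $z$ from \eqref{eq:res} gives $u=K(A,t)v+u''$, where
\[
K(a,t)=-\frac{Ta\varphi\,(1+Ht)}{t(t+\varphi)},\qquad \ip{u''}{Wu''}\lesssim\beta^2\cD+X'^2 .
\]
At $t=-2$, $K$ equals the left side of \eqref{eq:flip}. Its derivative in $t$ is bounded nearby, so $\operatorname{Re}K\le1-c/2$ on an arc around $\lambda=-1$ whose length depends only on $\delta$. On this arc, pairing $u=Kv+u''$ with $v$ gives $|v|^2\lesssim\beta^2\cD+X'^2$. Since $W|K|^2\lesssim1$, it follows that $\cD\lesssim\ip u{Wu}\lesssim\beta^2\cD+X'^2$. So $\cD\lesssim X'^2$.

\emph{Off that arc.} Here $\cos^2(\omega/2)\gtrsim1$. Substituting $Tv=-tz-\beta\ol\Gamma v+z'$ into \eqref{eq:res} gives
\[
(tW+A^{-1})u=(1+Ht)z+\beta H\ol\Gamma v-\beta\,\ol{\ell u}-Hz'+Wu'.
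\]
We have $1\le|1+Ht|\lesssim1$. Multiply by $(1+t/2)(1+Ht)^{-1}$, pair with $u$, and take real parts. We use the identities
\[
\operatorname{Re}(1+\tfrac t2)=\cos^2\tfrac\omega2,\qquad
\operatorname{Re}[(1+\tfrac t2)t]=-|t|^2\cos^2\tfrac\omega2,\qquad
\operatorname{Re}[(1+\tfrac t2)t^*]=0,
\]
where $t^*$ is the complex conjugate. They give
\[
\operatorname{Re}\frac{(1+t/2)(tW+1/a)}{1+Ht}=\cos^2\frac\omega2\cdot\frac{1/a+(H-1)|t|^2W}{|1+Ht|^2},
\]
so the left side is $\gtrsim\cD$.

The first term on the right is $\operatorname{Re}[(1+t/2)\ip vz]$. It is $O(XX')$, by $v=B^{-1}(z'-tz)$ and the third identity. Both $H/(1+Ht)$ and $1/(1+Ht)$ have the form required in \eqref{eq:avg}, so the two terms containing $\beta$ are $O(\beta(\cD+X'^2))$. The last two terms are $O(XX')$. For small $\beta$ we conclude that $\cD\lesssim XX'+X'^2$.

By \eqref{eq:state}, $X\lesssim\sqrt\kappa\,X'$. Thus $\|(\lambda-M)^{-1}\|\lesssim\sqrt\kappa$ on the unit circle.

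The same argument excludes eigenvalues on the circle for any positive definite matrices $A_s$ of norm at most $m/2$. Deform all $A_s$ linearly to $a$ times the identity, with $a$ small. By \eqref{eq:M}, the eigenvalues are then $1-\varphi$ and those of
\[
\begin{pmatrix}1&-B\\ a\varphi&1-\varphi-a\varphi(1+\ell+\beta\ell)\end{pmatrix}.
\]
The latter are $1-\varphi+o(1)$ and $1-aB+o(a)$ as $a\to0$. All lie inside the circle, so by continuity the spectrum of the original $M$ does too. A Neumann series extends the resolvent bound to $1-c/\sqrt\kappa\le|\lambda|\le1$. Cauchy's formula then gives, for a constant $0<c_2\le\delta/4$,
\begin{equation}\label{eq:power}
\|M^j\|^2\lesssim\kappa\,e^{-2c_2j/\sqrt\kappa}.
\end{equation}

\emph{Step 4: sampling noise.}
At the start of round $j$, let $S_j$ be the expected squared norm of $(z,u)$, and let $\Theta_j$ be the expected average of $|\gamma g_i^s|^2$. Let $Z_j$ be the worker average of $\sum_k\E|\zeta_k|^2$ over that round.

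An increment $\zeta_k$ changes $(x,u)$ by $(-\zeta_k,\zeta_k)$. After $l$ further steps, its effect on $u$ is $(\partial\varphi_l)\zeta_k$. Since $|\partial\varphi_l|\lesssim1$, its effect on both $u$ and $x$ is bounded throughout the round. Hence the local iterates have mean square $\lesssim S_j+Z_j$. The round adds to $M(z,u)$ a martingale difference whose expected squared norm is $\lesssim\sqrt\kappa\,Z_j$.

Since $(\gamma L)^2=\kappa$ and $\E|\zeta_k|^2\le\E|\gamma r_k|^2/m^2$,
\[
Z_j\lesssim\frac{\Theta_j+\kappa(S_j+Z_j)}m,\qquad \Theta_{j+1}\le e^{-\delta}\Theta_j+C\kappa(S_j+Z_j).
\]
For large $m/\kappa$, these reduce to $Z_j\lesssim(\Theta_j+\kappa S_j)/m$ and $\Theta_{j+1}\le e^{-\delta/2}\Theta_j+C\kappa S_j$. Let $\Sigma=\sum_{j\le J}e^{c_2j/\sqrt\kappa}S_j$. Orthogonality of the martingale differences and \eqref{eq:power} give
\[
\Sigma\lesssim\kappa^{3/2}S_0+\kappa^2\sum_{j\le J}e^{c_2j/\sqrt\kappa}Z_j\lesssim\kappa^{3/2}S_0+\frac{\kappa^2}m(\Theta_0+\kappa\Sigma).
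\]
Finally, $S_0+\Theta_0\lesssim\kappa|x_0|^2$ and $m\ge C\kappa^3$. So $\Sigma\lesssim\kappa^{5/2}|x_0|^2$ for every $J$. The claim follows from $\E|x_j|^2\lesssim S_j$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let every $f_i^s$ be the quadratic with Hessian $\operatorname{diag}(L,\mu)$ and minimizer $0$, and let $x_0=(1,1)$. Each coordinate runs Algorithm~\ref{alg} on a one-dimensional problem. For large $p$ we have $Q\ge T-T^2/(2p)\ge2+\delta/2$. Theorem~\ref{thm:main}(b), applied to the first coordinate, gives divergence whenever $C'/(mL)\le\eta\le c/L$, for a constant $C'$.

Now let $\eta<C'/(mL)$, and consider the second coordinate. While all iterates lie in $[0,2]$, all table entries lie in $[0,2\mu]$. So does $h$, which is an average of table entries. Each step then moves the iterate by at most $4\eta\mu$, and averaging cannot increase the largest distance from $1$. After $j$ rounds this distance is at most $4\eta\mu\tau j\lesssim j/\kappa$. Halving $|x_j|$ requires it to reach $1-1/\sqrt2$, which takes at least $c\kappa$ rounds.
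\end{proof}

\end{document}
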